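\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AH}{\mathcal{A}_H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Bounding unsafe-set mass under Langevin dynamics: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training is modeled by Langevin dynamics on an $m$-strongly convex
loss, the chance $\nu_t(\AH)$ of being in a failure region at time $t$
differs from its equilibrium value $\pi(\AH)$ by at most
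$\sqrt{\chi_0^2\,\pi(\AH)}\,e^{-mt}$, where $\chi_0^2$ is the chi-squared
divergence of the start. Oberman derived this bound from the Brascamp--Lieb
inequality. We prove it, with the same hypotheses and constants, without a
functional inequality, a generator, or the spectral theorem. For a centered
Lipschitz function $f$ and the transition operators $P_t$, put
$S=\sup_t e^{mt}\|P_tf\|_{L^2(\pi)}$. Running two trajectories with the same
noise shows that $S$ is finite. Reversibility and Cauchy--Schwarz give
$S^2\le\|f\|\,S$, and the bound follows on dividing by $S$. The coupling is
classical. The simplification is the second step, which takes the place of
the spectral or log-convexity argument in earlier coupling proofs. The same
step handles the local-rate form of the bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Noisy gradient descent on a loss $J:\R^d\to\R$ is often modeled by the
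diffusion
\begin{equation}\label{eq:sde}
dQ_t=-\nabla J(Q_t)\,dt+\sigma\,dW_t,
\end{equation}
whose equilibrium is the Gibbs measure $\pi\propto e^{-2J/\sigma^2}$. A set
$\AH$ of unsafe parameters may be rare under $\pi$ and still be likely at
some intermediate time. A safety argument therefore needs to control
$\nu_t(\AH)=\Prob(Q_t\in\AH)$ for finite $t$. The main result of Oberman
\cite[Theorem~5.1]{Obe26} does this: if $\nabla^2J\succeq mI$, then
\begin{equation}\label{eq:target}
\big|\nu_t(\AH)-\pi(\AH)\big|\;\le\;\sqrt{\chi_0^2\,\pi(\AH)}\;e^{-mt}
\end{equation}
for all measurable $\AH$ and all $t\ge0$.

\paragraph{Where the difficulty lies.}
The bound is one application of Cauchy--Schwarz away from the contraction
\begin{equation}\label{eq:contraction}
\|P_tf\|\;\le\;e^{-mt}\|f\|\qquad\text{whenever }\int f\,d\pi=0,
\end{equation}
where $P_t$ is the transition operator and the norm is that of $L^2(\pi)$.
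The work is in passing from convexity of $J$ to \eqref{eq:contraction}. In
\cite{Obe26} that work is done by quoting the Brascamp--Lieb inequality.

\paragraph{The idea.}
For Lipschitz $f$, decay at rate $m$ with \emph{some} constant is easy.
That constant depends on the dimension and blows up as $f$ approaches an
indicator. So let $S$ be the best constant in $\|P_tf\|\le Se^{-mt}$. By
reversibility,
\[
\|P_tf\|^2=\langle f,P_{2t}f\rangle\le\|f\|\,S\,e^{-2mt}.
\]
Thus $\sqrt{\|f\|\,S}$ is also a valid constant. Since $S$ was the best one,
$S\le\|f\|$.

\paragraph{What this paper proves.}
Section~\ref{sec:dynamic} gives the complete proof of \eqref{eq:target},
which consists of Lemma~\ref{lem:absorb} and Theorem~\ref{thm:main}. We also
prove the two companion theorems of \cite{Obe26}, on the equilibrium mass
(Section~\ref{sec:static}) and the local rate (Section~\ref{sec:local}).
Neither is needed for \eqref{eq:target}, and no result of \cite{Obe26} is
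assumed anywhere.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. A function is
\emph{centered} if its $\pi$-mean is zero. We write $\nu_t$ for the law of
$Q_t$, and
\[
u_0:=\frac{d\nu_0}{d\pi},\qquad \chi_0^2:=\|u_0-1\|^2,\qquad
\phi:=\mathbf 1_{\AH}-\pi(\AH).
\]
The function $\phi$ is centered, with $\|\phi\|^2=\pi(\AH)(1-\pi(\AH))$.

\section{Related work and positioning}\label{sec:related}

\paragraph{Analytic proofs.}
The contraction \eqref{eq:contraction} is classical. The proof in
\cite{Obe26} converts the Fokker--Planck equation into an equation for
$d\nu_t/d\pi$, differentiates its norm, bounds the resulting Dirichlet form
by the Poincar\'e inequality of Brascamp and Lieb \cite{BL76}, and
integrates. The Bakry--\'Emery method \cite{BE85,BGL14} supplies a proof of
that inequality. It uses Bochner's identity, ergodicity, and enough
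regularity to differentiate along the semigroup.

\paragraph{Coupling proofs.}
The shortest complete proofs we know use the principle that a contracting
coupling of a reversible process gives a spectral gap. It goes back to Chen
and Wang \cite{CW97}; see also \cite{Oll09} and the recent survey
\cite[Sec.~2.4.1]{Pow26}. Closest to us are the argument of Hairer, Stuart,
and Vollmer \cite[Proposition~2.8]{HSV14}, which they attribute to Wang, and
its continuous-time version by Cloez \cite[Theorem~1.1]{Clo12}. These
proofs obtain decay for Lipschitz $f$ with a constant depending on $f$,
remove the constant, and conclude by density. We keep that outline.

The substantial step is the removal of the constant. In
\cite[Lemma~2.9]{HSV14} and \cite{Clo12}, following \cite{RW01}, one
represents $\|P_tf\|^2$ by the spectral theorem, compares times $t$ and
$t+s$ by Jensen's inequality, and lets $s\to\infty$. Cattiaux, Guillin, and
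Roberto \cite[Lemmas~1.2 and~2.1]{CGR10} avoid the spectral theorem. They
differentiate $\|P_tf\|^2$ twice using the generator, deduce that its
logarithm is convex, and use that a convex function bounded above on a
half-line is nonincreasing. For powers of a single symmetric operator, Lax
\cite{Lax54} passes from a stronger norm to the Hilbert norm by iterating
the Schwarz inequality and taking a limit of $n$th roots.

\paragraph{What is simplified.}
Each of these arguments first establishes an interpolation or convexity
property of the norms, and then extracts a consequence from its behavior at
infinity. Lemma~\ref{lem:absorb} replaces both stages by one inequality and
one division. It needs no spectral measure, no derivative or continuity in
$t$, and no iteration. In our proof $P_t$ acts only on bounded functions,
and $P_tf$ is never differentiated in time or in space.

\paragraph{What is not new.}
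The mass bounds are those of \cite{Obe26}, as is the final pairing with
$\phi$. The statement of Lemma~\ref{lem:absorb} is in \cite{CGR10,HSV14},
and the inequality $\|P_tf\|^2\le\|f\|\,\|P_{2t}f\|$ is of the kind Lax
iterates. Bounding an extremal constant in terms of itself is a familiar
device, for instance in $TT^*$ arguments and in the chessboard estimates of
\cite{FILS78}. Our contribution is to apply it to the weighted supremum over
time. We know of no earlier proof of the lemma in this form, although an
argument this short may have been noticed before.

\paragraph{Scope and limitations.}
As in \cite{Obe26}, time is continuous, the noise is isotropic, and the
bounds concern one time $t$ rather than the event of ever entering $\AH$. If
a Poincar\'e inequality is assumed in place of convexity, as in
\cite[Remark~5.2]{Obe26}, then the $L^2$ contraction is a standard
restatement of the hypothesis, and we have nothing to add.

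\section{Setup}\label{sec:setup}

\paragraph{The loss and its equilibrium.}
Let $\sigma,m>0$, and let $J\in C^2(\R^d)$ satisfy $\nabla^2J\succeq mI$.
Integrating along a segment gives
\begin{equation}\label{eq:monotone}
(x-y)\cdot\big(\nabla J(x)-\nabla J(y)\big)\;\ge\;m|x-y|^2.
\end{equation}
Normalize $J$ to vanish at its minimizer $Q_\star$. Then
$J(x)\ge\frac m2|x-Q_\star|^2$, so the probability measure
$\pi(dx)=Z^{-1}e^{-2J(x)/\sigma^2}dx$ has moments of every order. An upper
bound on the Hessian is needed only for the static bound.

\paragraph{The transition operators.}
Let $Q_t^x$ solve \eqref{eq:sde} from the point $x$, with one Brownian
motion $W$ shared by all $x$. For bounded Borel $f$ put
$P_tf(x):=\E f(Q_t^x)$. With $Q_0$ independent of $W$, the Markov property
gives $P_sP_t=P_{s+t}$ and $\int f\,d\nu_t=\int P_tf\,d\nu_0$. Like
\cite{Obe26} and the coupling proofs above, we use that the diffusion is
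reversible \cite[Sec.~2.2]{Roy07}:
\begin{equation}\label{eq:reversible}
\langle f,P_tg\rangle=\langle P_tf,g\rangle
\qquad\text{for bounded Borel }f,g.
\end{equation}
Taking $g=1$ shows that $\int P_tf\,d\pi=\int f\,d\pi$. Since
$(P_tf)^2\le P_t(f^2)$, it follows that $\|P_tf\|\le\|f\|$. It also follows
that $\nu_0\ll\pi$ implies $\nu_t\ll\pi$, so we may change $\AH$ by a null
set and take it to be Borel.

\begin{remark}[existence and reversibility need no further hypothesis]
We recall the textbook verification. The drift is locally Lipschitz, and by
\eqref{eq:monotone} the process $Y_t=Q_t^x-\sigma W_t$ satisfies
\[
\tfrac{d}{dt}|Y_t|^2\le-2m|Y_t|^2-2Y_t\cdot\nabla J(\sigma W_t)
\le|\nabla J(\sigma W_t)|^2/(2m).
\]
So there is a unique solution for all time. Put $B_s=x+\sigma W_s$ and
$U=|\nabla J|^2/(2\sigma^2)-\Delta J/2$. For $f,g\ge0$, Girsanov's theorem
and It\^o's formula for $J(B_s)$ give
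\[
\langle f,P_tg\rangle=\frac1Z\int_{\R^d}\E\Big[f(B_0)\,g(B_t)\,
e^{-(J(B_0)+J(B_t))/\sigma^2-\int_0^tU(B_s)\,ds}\Big]dx.
\]
(Apply them first to paths that stay in a ball, where the drift is bounded,
and then use monotone convergence.) The substitution $x'=x+\sigma W_t$,
$W'_s=W_{t-s}-W_t$ preserves the product of Lebesgue and Wiener measure and
reverses the path $B$. It therefore exchanges $f$ and $g$, which proves
\eqref{eq:reversible}.
\end{remark}

\section{Static mass bound: the equilibrium probability}\label{sec:static}

This section is used only for the burn-in time in
Section~\ref{sec:burnin}. It condenses the argument of
\cite[Theorem~4.2]{Obe26}, which is already elementary. The number
$\psi\ge0$ is the energy gap of the failure region.

\begin{proposition}[static mass]\label{prop:static}
Suppose that $\nabla^2J\preceq LI$, and that for some $C,\eta>0$ the volume
$V(v)$ of $\AH\cap\{J\le v\}$ is at most $C(v-\psi)_+^\eta$ for all
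$v\ge0$. Then $\pi(\AH)\le Ke^{-Ad/2}$, where
\[
A:=\log(\uppi\sigma^2/L),\qquad
K:=C\,\Gamma(\eta+1)\,(\sigma^2/2)^\eta\,e^{-2\psi/\sigma^2}.
\]
\end{proposition}

\begin{proof}
With $\beta=2/\sigma^2$, Fubini's theorem gives
$\int_{\AH}e^{-\beta J}dx=\int_0^\infty\beta e^{-\beta v}V(v)\,dv\le K$.
From $J(x)\le\frac L2|x-Q_\star|^2$ we get
$Z\ge(\uppi\sigma^2/L)^{d/2}=e^{Ad/2}$.
\end{proof}

\section{Dynamic mass control: the short proof}\label{sec:dynamic}

\subsection{Absorbing the constant}

\begin{lemma}[absorption]\label{lem:absorb}
Let $f$ be bounded and Borel, and let $\lambda\ge0$. If
$S:=\sup_{t\ge0}e^{\lambda t}\|P_tf\|$ is finite, then $S\le\|f\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:reversible} and Cauchy--Schwarz, for every $t\ge0$,
\[
\big(e^{\lambda t}\|P_tf\|\big)^2
=\big\langle f,\;e^{2\lambda t}P_{2t}f\big\rangle\le\|f\|\,S .
\]
Hence $S^2\le\|f\|\,S$.
\end{proof}

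\subsection{The chi-squared bound}

\begin{theorem}[mass bound at every time]\label{thm:main}
Let $J\in C^2(\R^d)$ satisfy $\nabla^2J\succeq mI$ with $m>0$, and let
$\chi_0^2<\infty$. For all measurable $\AH\subseteq\R^d$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\big|\nu_t(\AH)-\pi(\AH)\big|\;\le\;
\sqrt{\chi_0^2\,\pi(\AH)\big(1-\pi(\AH)\big)}\;e^{-mt}.
\end{equation}
In particular \eqref{eq:target} holds, and if $\pi(\AH)>0$ then
\[
\Prob(Q_t\in\AH)\le\pi(\AH)\Big(1+\sqrt{\chi_0^2/\pi(\AH)}\;e^{-mt}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (decay with some constant).} The noise cancels in
$D_t=Q_t^x-Q_t^y$, so \eqref{eq:monotone} gives
$\frac{d}{dt}|D_t|^2\le-2m|D_t|^2$, and hence $|D_t|\le e^{-mt}|x-y|$. Let
$f$ be bounded, Lipschitz, and centered. Then $P_tf$ is centered too, so
\[
|P_tf(x)|=\Big|\int\E\big[f(Q_t^x)-f(Q_t^y)\big]\,\pi(dy)\Big|
\le e^{-mt}\operatorname{Lip}(f)\int|x-y|\,\pi(dy).
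\]
As a function of $x$ the last integral lies in $L^2(\pi)$, because $\pi$ has
a second moment. Thus $\sup_te^{mt}\|P_tf\|<\infty$.

\emph{Step 2 (the sharp constant).} Lemma~\ref{lem:absorb} now gives
$\|P_tf\|\le e^{-mt}\|f\|$. Bounded Lipschitz functions are dense in
$L^2(\pi)$, so after subtracting means we can let $f\to\phi$ in $L^2(\pi)$.
Since $\|P_t(f-\phi)\|\le\|f-\phi\|$, we obtain
\begin{equation}\label{eq:phi}
\|P_t\phi\|\le e^{-mt}\|\phi\|.
\end{equation}

\emph{Step 3 (the mass of the set).} Because $P_t\phi$ is centered,
\begin{equation}\label{eq:pairing}
\big|\nu_t(\AH)-\pi(\AH)\big|=\Big|\int P_t\phi\,d\nu_0\Big|
=\big|\langle u_0-1,P_t\phi\rangle\big|\le\sqrt{\chi_0^2}\;\|P_t\phi\|.
\end{equation}
Together with \eqref{eq:phi}, this is \eqref{eq:main}.
\end{proof}

\begin{remark}[other couplings]
The size of the constant in Step~1 plays no role. Suppose the diffusion is
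reversible, $\pi$ has a second moment, and some coupling satisfies
$\E|Q_t^x-Q_t^y|\le c\,e^{-\lambda t}|x-y|$ for all $x,y,t$. The same proof
then gives \eqref{eq:main} with $\lambda$ in place of $m$ and with no factor
$c$. Reflection coupling provides such estimates for losses that are
strongly convex only outside a ball \cite{Ebe11}.
\end{remark}

\subsection{The ceiling and the burn-in time}\label{sec:burnin}

If $M:=\|u_0\|_\infty$ is finite, invariance of $\pi$ gives the ceiling
\begin{equation}\label{eq:ceiling}
\nu_t(\AH)=\int u_0\,P_t\mathbf 1_{\AH}\,d\pi\le M\pi(\AH)
\qquad\text{for all }t\ge0.
\end{equation}
Next, let $p>0$ be any upper bound for $\pi(\AH)$. By
Theorem~\ref{thm:main}, $\nu_t(\AH)\le2p$ as soon as
$\chi_0^2e^{-2mt}\le p$. The choice $p=\pi(\AH)$ bounds the mass by twice
its equilibrium value. In the setting of Proposition~\ref{prop:static}, the
choice $p=Ke^{-Ad/2}$ gives the combined safety bound of \cite{Obe26}:
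\[
\Prob(Q_t\in\AH)\le2Ke^{-Ad/2}\qquad\text{for }
t\ge\max\Big(0,\ \frac1{2m}\log\frac{\chi_0^2}{K}+\frac{Ad}{4m}\Big).
\]

\section{Geometric isolation: the local rate}\label{sec:local}

Some regions relax faster than the rate $m$. Of the two equivalent forms of
\cite[Definition~6.1]{Obe26}, we use the one that does not mention a
spectrum.

\begin{definition}[local rate]
For $0<\pi(\AH)<1$, call $\lambda\ge0$ \emph{admissible} if
$\|P_t\phi\|\le e^{-\lambda t}\|\phi\|$ for all $t\ge0$. The local rate
$\lambda_{\AH}$ is the supremum of the admissible $\lambda$.
\end{definition}

The supremum is finite because $P_t\phi\to\phi$ in $L^2(\pi)$ as $t\to0$,
by continuity of paths and the approximation in Step~2. The following
contains \cite[Theorem~6.2]{Obe26}.

\begin{theorem}[mass bound at the local rate]\label{thm:local}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\pi(\AH)<1$. Then
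$\lambda_{\AH}\ge m$, and for all $t\ge0$,
\[
\big|\nu_t(\AH)-\pi(\AH)\big|\le
\sqrt{\chi_0^2\,\pi(\AH)\big(1-\pi(\AH)\big)}\;e^{-\lambda_{\AH}t}.
\]
If $M<\infty$, then also $\nu_t(\AH)\le M\pi(\AH)$. Moreover,
$\lambda\ge0$ is admissible if and only if the process started from $\pi$
satisfies
\[
\Prob_\pi(Q_0\in\AH,\ Q_t\in\AH)-\pi(\AH)^2=O(e^{-\lambda t})
\qquad\text{as }t\to\infty.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:phi}, $m$ is admissible. For the mass bound, insert an
admissible $\lambda$ in \eqref{eq:pairing} and let
$\lambda\uparrow\lambda_{\AH}$. The ceiling is \eqref{eq:ceiling}. The left
side of the last display equals
$\langle\phi,P_t\phi\rangle=\|P_{t/2}\phi\|^2$. It is therefore
$O(e^{-\lambda t})$ exactly when $\sup_te^{\lambda t}\|P_t\phi\|<\infty$,
and by Lemma~\ref{lem:absorb} this is admissibility.
\end{proof}

\section{Sharpness and worked example: the quadratic loss}\label{sec:example}

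Let $J(x)=\frac m2|x|^2$. Then $\pi=N(0,s^2I)$ with $s^2=\sigma^2/(2m)$, and
$Q_t^x=e^{-mt}x+G_t$, where $G_t$ is a mean-zero Gaussian vector that does
not depend on $x$.

\paragraph{Nothing is lost in the constant or the rate.}
If $\nu_0$ is $\pi$ conditioned on $\AH$, then
$\chi_0^2=(1-\pi(\AH))/\pi(\AH)$, and \eqref{eq:main} is an equality at
$t=0$. If instead $\nu_0=N(se_1,s^2I)$ and $\AH=\{x_1>0\}$, then
$\chi_0^2=e-1$ and $\nu_t(\AH)-\frac12\sim e^{-mt}/\sqrt{2\uppi}$ as
$t\to\infty$.

\paragraph{Symmetric regions.}
If $\AH=-\AH$ and $0<\pi(\AH)<1$, then $\lambda_{\AH}\ge2m$. This is proved
in \cite[Proposition~6.3]{Obe26} by a Hermite expansion. With
Lemma~\ref{lem:absorb}, Taylor's formula is enough. Let $f$ be even,
centered, smooth, and constant outside a compact set. The function
$h_t(z)=\E f(z+G_t)$ is even, and its Hessian is bounded uniformly in $t$,
so $|h_t(z)-h_t(0)|\le c_f|z|^2$. Since $P_tf(x)=h_t(e^{-mt}x)$,
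\[
|P_tf(x)-P_tf(y)|\le c_f\,e^{-2mt}\big(|x|^2+|y|^2\big).
\]
Integrating in $y$ against $\pi$ shows that
$\sup_te^{2mt}\|P_tf\|<\infty$, and the lemma gives
$\|P_tf\|\le e^{-2mt}\|f\|$. Symmetrizing and centering smooth, compactly
supported approximations of $\phi$ produces such functions $f$ converging to
$\phi$. Hence $2m$ is admissible.

\section{Summary}

The mass bound needs a rate and a constant, and the proof obtains them
separately. Strong convexity pulls two trajectories together at rate $m$,
which gives the rate with a poor constant. Reversibility compares time $t$
with time $2t$, which forces any finite best constant to be $\|f\|$. That
constant does not depend on the smoothness of $f$, so the estimate passes to
the indicator of an arbitrary failure region.

\end{document}
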